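\documentclass[aps,prd,10pt,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{C}_N}
\newcommand{\B}{\mathcal{B}}
\newcommand{\gmm}{\gamma'_{\mathrm{mm}}}

\begin{document}

\title{A critical curvature for large neural populations with one shared mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Curved neural networks summarize higher-order population structure by one R\'enyi parameter, whose fitted values are negative across the mouse brain. We ask what this estimate measures as the population grows. We consider heterogeneous populations with firing probabilities at most $1/4$ and weak correlations dominated by one positive shared mode, in the limit where population size times correlation diverges. The spike count has bounded kurtosis, and the higher-order structure is otherwise arbitrary. We prove that, at all but at most one curvature in the usual search range, the fitted network generates its count variance through rare macroscopic events. The exceptional, critical curvature is negative and is determined by rates and pairwise correlations. When it lies inside the search range, matching the third count cumulant selects it. So does the published moment-matching estimator, under further conditions that hold for a single mode and finitely many cell types. We obtain the critical curvature in closed form for gain-modulated populations. For identical neurons it depends only on the firing probability and equals about $-1.84$ at probability $0.1$. Populations whose triplet interactions have opposite signs can therefore receive the same limiting curvature. The results are asymptotic and do not cover the $30$-neuron fits reported so far.
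\end{abstract}

\maketitle

\section*{Introduction}

Pairwise maximum-entropy models are the usual reference for measuring higher-order structure in neural activity~\cite{schneidman}. Curved neural networks add one parameter to this reference, the curvature $\gamma'$, by replacing Shannon entropy with R\'enyi entropy~\cite{aguilera}. The same device has been applied to random graphs~\cite{dobas}. Morales, Marchal and Shimazaki~\cite{morales} recently showed how to estimate $\gamma'$: they match all rates and pairwise moments at each candidate curvature, then select the candidate that best reproduces a higher-order statistic. In $30$-neuron samples from $39$ regions of the mouse brain they found negative curvature, with group medians from $-1.0$ to $-2.8$, and interpreted it as a measure of suppressive higher-order structure.

The pairwise reference, however, changes character in large populations. It cannot sustain a broad distribution of population activity~\cite{amari,macke}, and at fixed correlation it develops a second, highly active mode that recordings lack~\cite{macke,rostami}. Di Carlo et al.~\cite{dicarlo} traced this behavior to a first-order transition in models that constrain one or several projections of the activity. Carcamo and Lynn~\cite{carcamo} found that Curie--Weiss fits to many recordings approach that transition, in line with the general tendency of inferred models to lie near phase boundaries~\cite{mastromatteo}. These studies do not treat curvature, and the analytical inverse of Ref.~\cite{morales} is first order in the deformation. They leave open whether the curvature fitted to a large population describes the data or compensates for the reference model.

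Here we answer this question for sparse populations with one dominant, weak shared mode and moderate spike-count kurtosis. We determine where the fitted network places its variance at finite curvature, with all $N(N+1)/2$ fields and couplings free. At one critical curvature, spurious bursts of activity give way to spurious drops. When this value lies inside the search range, and under the regularity conditions stated below, the estimate converges to it. The limit is a function of the very rates and pairwise correlations that the estimator was designed to remove.

\section*{Results}

\subsection*{Curved fits to a population with one shared mode}

Let $\bv x\in\{0,1\}^N$ and $K=\sum_ix_i$. A curved network is
\begin{equation}
p_\gamma(\bv x)\propto[1+\gamma u(\bv x)]^{1/\gamma},\qquad
u(\bv x)=\sum_iH_ix_i+\sum_{i<j}J_{ij}x_ix_j,\qquad \gamma'=N\gamma .
\end{equation}
As in Ref.~\cite{morales}, it is fitted by maximizing R\'enyi entropy while its escort distribution, proportional to $p_\gamma^{1-\gamma}$, matches the first two moments of the data. We write $\tilde p_{\gamma'}$ for the fitted escort and $p_0$ for the flat fit. For $\gamma'>0$ the maximizer may vanish on some states, which we allow.

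Let $\CN$ be the set of all distributions with
\begin{equation}\label{eq:class}
\E x_i=\eta_i,\qquad
\mathrm{Cov}(x_i,x_j)=\sigma^2\phi_i\phi_j+\sum_kv^k_iv^k_j\quad(i\ne j).
\end{equation}
The $\phi_i$ are the loadings of the dominant mode. The vectors $\bv v^k$ are optional secondary modes, of any number and sign. All these quantities may depend on $N$. Put $\tau^2=\sum_k\|\bv v^k\|_\infty^2$, $\Lambda=N\sigma^2$ and $\lambda=1+N\tau^2$. We assume the following as $N\to\infty$.
\begin{itemize}
\item[(A1)] The pairs $(\eta_i,\phi_i)$ lie in the support of a compactly supported probability measure $\mu$ on $(0,\frac14]\times(0,\infty)$, and their empirical distribution converges weakly to $\mu$.
\item[(A2)] $\sigma\to0$ and $\lambda=o(\Lambda)$. In particular $N\sigma^2\to\infty$, possibly very slowly.
\item[(A3)] The data distribution $P$ belongs to $\CN$, and the kurtosis of $K$ under $P$ is $o(\sigma^{-2})$.
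\end{itemize}
Bounded kurtosis suffices for (A3), which is our only assumption beyond second order. The neurons need not be conditionally independent given any latent variable.

We compare data and fit through two residuals,
\begin{equation}
\Delta\kappa_3(\gamma')=\kappa_3^{P}[K]-\kappa_3^{\tilde p_{\gamma'}}[K],\qquad
\Delta T(\gamma')=\E_P\,u_0^2-\E_{\tilde p_{\gamma'}}u_0^2,
\end{equation}
where $\kappa_3$ is the third cumulant and $u_0$ is the function $u$ of the flat fit. The moment-matching estimate $\gmm$ is any minimizer of $|\Delta T|$ on $[-3,1]$. This is the estimator and search range of Ref.~\cite{morales}, with exact moments and a continuous search. The pairwise projection in their statistic cancels from $\Delta T$ because the moments are matched.

\subsection*{Fitted networks place their variance in rare events}

Let $h$ be the binary entropy in nats, and let $\langle\cdot\rangle$ denote an average over $\mu$. Moving the rates along the dominant mode gives the entropy per neuron
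\begin{equation}
S(\xi)=\langle h(\eta+\xi\phi)\rangle,\qquad \xi\in I=[\xi_-,\xi_+],
\end{equation}
where $I$ is the largest interval on which all the rates stay in $[0,1]$. With $\chi=\eta(1-\eta)$, $t=1-2\eta$ and $L=\ln[(1-\eta)/\eta]$, define the positive numbers
\begin{equation}
S_1=S'(0)=\langle\phi L\rangle,\qquad S_2=-S''(0)=\langle\phi^2/\chi\rangle,\qquad S_3=S'''(0)=\langle\phi^3t/\chi^2\rangle .
\end{equation}
We write $g$ for the limit of $-\gamma'$. Let $\Phi_g(s)=(e^{gs}-1)/g$, with $\Phi_0(s)=s$, and set
\begin{equation}\label{eq:R}
D=S-S(0),\qquad F_g=\Phi_g\circ D,\qquad
R_g(b)=\frac{F_g(b)-S_1b}{b^2}=\int_0^1(1-s)F_g''(sb)\,ds .
\end{equation}
The quantity $R_g(b)$ is the deformed entropy gained, per unit of variance, by rare excursions of size $b$. Let $\B_g$ be its set of maximizers on $I$.

To locate the variance of a distribution $Q\in\CN$, define the rescaled count $z$ and a measure $\omega_Q$ by
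\begin{equation}
z=\frac{K-\sum_i\eta_i}{\sum_i\phi_i},\qquad \int\varphi\,d\omega_Q=\sigma^{-2}\,\E_Q[z^2\varphi(z)].
\end{equation}
Under (A3), $\omega_P$ converges to a unit mass at zero. The fitted networks behave differently.

\begin{theorem}\label{thm:rare}
Assume (A1) and (A2), and let $\gamma'_N\in[-3,1]$ converge to $-g$. Every weak limit point of $\omega_Q$ for $Q=\tilde p_{\gamma'_N}$ is a probability measure supported on $\B_g$.
\end{theorem}

The proof is in Supplementary Note~1. If $0\notin\B_g$, almost all the count variance of the fit comes from events of probability of order $\sigma^2$ in which $K$ moves by order $N$. We call these events bursts when $b>0$ and drops when $b<0$.

\subsection*{One curvature separates bursts from drops}

The advantages of the best burst and the best drop over small fluctuations are
\begin{equation}
M_\pm(g)=\max_{b\in I,\ \pm b\ge0}\,[R_g(b)-R_g(0)].
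\end{equation}

\begin{theorem}\label{thm:cross}
Under (A1), $M_+-M_-$ is continuous and strictly decreasing on $[-1,3]$, and it is positive on $[-1,3/5]$.
\end{theorem}

The proof is in Supplementary Note~2. If $M_+-M_-$ has a zero $g_c\le3$, we call $-g_c$ the \emph{critical curvature}, and we say that it is \emph{in range} if $g_c<3$. It depends on $\mu$ alone and is less than $-3/5$. The fitted variance is carried by bursts for $g<g_c$ and by drops for $g_c<g\le3$. The variance of the data is carried by neither, and this determines the estimate.

\subsection*{The estimate converges to the critical curvature}

The statistic $\Delta T$ involves the fitted flat couplings. To control them we use one further assumption.
\begin{itemize}
\item[(A4)] $\lambda^3=o(\Lambda)$, and $R_0$ attains its maximum in the interior of $I$.
\end{itemize}
The first condition holds when there are no secondary modes. The second holds whenever $\mu$ has finite support, that is, for any finite number of cell types (Supplementary Note~3).

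\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] Suppose the critical curvature is in range. For large $N$, $\Delta\kappa_3$ has a zero in $[-3,1]$, and all such zeros converge to $-g_c$. If (A4) also holds, then
\begin{equation}
\gmm\longrightarrow-g_c .
\end{equation}
\item[(b)] Otherwise, for each $\delta>0$ there is $c>0$ such that $\Delta\kappa_3\le-cN^3\sigma^2$ throughout $[-3+\delta,1]$ for large $N$. If (A4) also holds, then $\Delta T\ge cN^2\sigma^2$ there.
\end{enumerate}
In both cases $\Delta\kappa_3(0)<0$ for large $N$.
\end{theorem}

The proof is in Supplementary Note~4. The limit in (a) is the same for every data distribution that satisfies (A3), whatever its higher-order interactions.

\subsection*{Closed form for gain-modulated populations}

Call a population \emph{gain-modulated} if $\phi/\eta$ and $\eta$ are independent under $\mu$. This describes a shared multiplicative gain~\cite{goris} acting on heterogeneous rates, with a sensitivity that may vary between neurons~\cite{okun}.

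\begin{theorem}\label{thm:closed}
For a gain-modulated population satisfying (A1), the critical curvature is in range if and only if $S_3-9S_1S_2+9S_1^3<0$. In that case
\begin{equation}\label{eq:closed}
g_c=\frac{3S_2-\sqrt{9S_2^2-4S_1S_3}}{2S_1^2}.
\end{equation}
\end{theorem}

For identical neurons we can also follow the estimate when the critical curvature is out of range. Let $\eta_*\approx0.0706$ be the unique root in $(0,\frac12)$ of $tL=9\chi L^2(1-\chi L^2)$.

\begin{corollary}\label{cor:hom}
Let all neurons have firing probability $\eta$ and all pairs have covariance $\sigma^2$, where $\sigma\to0$ and $N\sigma^2\to\infty$. Under (A3),
\begin{equation}\label{eq:hom}
\gmm\longrightarrow
\begin{cases}
-\dfrac{3-\sqrt{9-4(1-2\eta)L}}{2\eta(1-\eta)L^2},&\eta_*<\eta\le1/4,\\[2ex]
-3,&0.0025\le\eta\le\eta_*.
\end{cases}
\end{equation}
\end{corollary}

Both statements are proved in Supplementary Note~5, and Table~\ref{tab} evaluates Eq.~\eqref{eq:hom}. For $\eta>\eta_*$, the limit is a curvature at which the homogeneous mean-field network has a critical point at activity $\eta$, which explains our terminology.

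\begin{table}[h]
\caption{\textbf{Limiting curvature estimate for identical neurons.}}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcccccc}
Firing probability $\eta$&$0.25$&$0.20$&$0.15$&$0.10$&$0.08$&$0.05$\\
Limit of $\gmm$&$-0.87$&$-1.01$&$-1.26$&$-1.84$&$-2.40$&$-3$ (edge)
\end{tabular}
\end{ruledtabular}
\end{table}

As an example, let the neurons fire independently given a common random rate with mean $0.1$ and variance $\sigma^2$. If the rate is beta distributed, all silent-reference triplet coefficients are negative. If it takes the values $0.1\pm\sigma$ with equal probability, they are all positive for large $N$ (Supplementary Note~5). Both populations receive the limiting curvature $-1.84$.

\section*{Discussion}

In the regime studied here, the flat fit generates its variance through bursts that the data do not contain. The resulting error is of larger order than the contribution of the data's own higher-order structure. When the critical curvature is in range, the single curvature parameter is spent on cancelling this error. Earlier work showed that flat fits approach a first-order transition~\cite{dicarlo,carcamo}, and found a model with a freely fitted nonlinear potential close to a critical point~\cite{dicarlo}. Theorems~\ref{thm:main} and~\ref{thm:closed} show that the added parameter of a curved network is itself determined by pairwise statistics, and they give its value.

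This is consistent with the recovery of curvature from synthetic curved networks in Ref.~\cite{morales}. By Theorem~\ref{thm:rare}, a large curved network with the moments~\eqref{eq:class} and a noncritical curvature in $[-3,1]$ has count kurtosis of order $\sigma^{-2}$. Data drawn from it violate (A3).

Our results do not explain the curvatures reported at $N=30$, although Table~\ref{tab} covers a similar range. The limit requires the count variance to be much larger than that of independent neurons, and at $N=30$ with correlation $0.03$ the ratio is only about $1.9$. The theorems instead make a prediction for larger samples. Where one weak gain mode dominates and the other assumptions hold, the estimate should approach the value given by Eq.~\eqref{eq:closed}, which can be computed without fitting a curved model. That value is a natural baseline to subtract before attributing regional differences in curvature to nonlinear input integration. We have not obtained a rate of convergence, and we have not treated maximum-likelihood estimation or several modes of comparable strength.

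\section*{Methods}

\subsection*{Conventions}

All estimates hold for large $N$, uniformly in $Q\in\CN$ and $\gamma'\in[-3,1]$. The positive constants $C$ and $c$ do not depend on $N$, but may depend on the auxiliary parameters $\epsilon$ and $b$ below.

Let $\pi_{\bv m}$ be the product distribution with rates $\bv m$, and put $\bar h(\bv m)=N^{-1}\sum_ih(m_i)$. Write $\bv m(\xi)=\bv\eta+\xi\bv\phi$ and $S_N(\xi)=\bar h(\bv m(\xi))$. By (A1), $S_N\to S$ with all derivatives, uniformly on compact subsets of the interior of $I$. For a nonnegative function $Q$ on the cube, set $s_Q=-N^{-1}\ln Q$. In particular,
\begin{equation}\label{eq:sprod}
s_{\pi_{\bv m}}(\bv x)=\bar h(\bv m)+N^{-1}\sum_ih'(m_i)(x_i-m_i).
\end{equation}

\subsection*{Variational form of the fit}

Put $g_N=-\gamma'/(1-\gamma'/N)$. In terms of the escort $Q$, the R\'enyi entropy $\gamma^{-1}\ln\sum p^{1-\gamma}$ equals $(N/g_N)\ln\sum Q^{1-g_N/N}$~\cite{morales}. Hence $\tilde p_{\gamma'}$ maximizes
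\begin{equation}\label{eq:U}
U(Q)=\E_Q\,\Phi_{g_N}\bigl(s_Q-S_N(0)\bigr)
\end{equation}
over $\CN$. Each summand is a strictly concave function of $Q(\bv x)$. The maximizer is therefore unique, and it is continuous in $\gamma'$ because $\CN$ is compact.

\subsection*{The count and the residual activity}

Write $\bv x=\bv m(z)+\bv w$. Then $\bv w=\mathsf P(\bv x-\bv\eta)$, where $\mathsf P=\mathrm{Id}-\bv\phi\bv 1^{\!\top}/\bv 1^{\!\top}\bv\phi$ has bounded norm and annihilates $\bv\phi$. The covariance matrix of $\bv x$ is $\sigma^2\bv\phi\bv\phi^{\!\top}$ plus a matrix of norm at most $\lambda$. Thus $z$ and the $w_i$ are bounded and centered, and for every fixed vector $\bv d$,
\begin{equation}\label{eq:second}
\E_Qz^2=\sigma^2+O(\lambda/N),\qquad \E_Q(\bv d\cdot\bv w)^2\le C\lambda|\bv d|^2,\qquad |\E_Q[z\bv w]|\le C\lambda/\sqrt N .
\end{equation}

Fix $\epsilon\in(0,\frac12)$. By (A1), at least $cN$ neurons have $m_i((1+\epsilon)\xi_+)\ge1+c$. If $z>(1+\epsilon)\xi_+$, their $w_i$ sum to at most $-c^2N$. The same reasoning applies at $\xi_-$, so Chebyshev's inequality gives
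\begin{equation}\label{eq:outside}
Q\bigl(z\notin(1+\epsilon)I\bigr)\le C\lambda/N=o(\sigma^2).
\end{equation}
Every weak limit point of the measures $\omega_Q$ is therefore a probability measure on $I$.

On $I_\epsilon=(1-\epsilon)I$, define
\[
r(\xi)=N^{-1}\sum_ih'(m_i(\xi))\,w_i,\qquad W=\max_{0\le k\le2}\ \sup_{I_\epsilon}|r^{(k)}|.
\]
Equation~\eqref{eq:second} and the inequality $\sup f^2\le C\int(f^2+f'^2)$ give
\begin{equation}\label{eq:W}
W\le C,\qquad \E_QW^2\le C\lambda/N .
\end{equation}

\subsection*{Trial distributions}

Lower bounds on entropy come from explicit mixtures. For $b\ne0$ in the interior of $I$, set $a=-\sigma^2/b$ and $\nu_b=\sigma^2/(b^2+\sigma^2)$. Let $\nu$ put mass $\nu_b$ at $b$ and $1-\nu_b$ at $a$. It has mean $0$ and variance $\sigma^2$.

Draw a rate vector $\bv m$ equal to $\bv m(b)$ with probability $\nu_b$, and to $\bv m(a)+\bv\delta$ otherwise. Here
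\[
\bv\delta=\pm\frac{\tau}{\sqrt{1-\nu_b}}\frac{\bv v^k}{\|\bv v^k\|_\infty}
\quad\text{with probability }\frac{\|\bv v^k\|_\infty^2}{2\tau^2}\text{ each},
\]
and $\bv\delta=0$ if $\tau=0$. These rates are bounded away from $0$ and $1$. The mixture $Q_b=\E\,\pi_{\bv m}$ has the moments~\eqref{eq:class}, so it belongs to $\CN$.

\subsection*{A two-part code}

Upper bounds come from a code that first describes the count and then the pattern. Such codes are standard~\cite{rissanen}, and their link with R\'enyi entropy through exponential costs goes back to Campbell~\cite{campbell}.

Let $\bar z$ be the point of $I_\epsilon$ nearest to $z$, and put $\tilde S_N(z)=S_N(\bar z)+S_N'(\bar z)(z-\bar z)$. Consider the grid $(1-\epsilon)\xi_\pm j/n$, where $0\le j\le n=\lceil\sqrt N\rceil$. Round $\bar z$ toward zero to a grid point $\zeta$. Its index satisfies $j\le C\sqrt N|z|$. The function
\[
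\varrho(\bv x)=\frac{\pi_{\bv m(\zeta)}(\bv x)}{4(1+j^2)}
\]
sums to at most one, since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$. By Eq.~\eqref{eq:sprod},
\[
s_\varrho=S_N(\zeta)+S_N'(\zeta)(z-\zeta)+r(\zeta)+N^{-1}\ln[4(1+j^2)].
\]
If $z\notin I_\epsilon$, then $\zeta=\bar z$. Otherwise, replacing $\zeta$ by $\bar z$ in the first three terms costs $O(N^{-1}+WN^{-1/2})$. Jensen's inequality gives $\E_Q\ln(1+j^2)\le C\ln\Lambda$. With $\lambda_1=\lambda+\ln\Lambda=o(\Lambda)$, we obtain
\begin{equation}\label{eq:code}
s_\varrho=\tilde S_N(z)+r(\bar z)+\mathcal E,\qquad |\mathcal E|\le C,\qquad \E_Q|\mathcal E|\le C\lambda_1/N .
\end{equation}

\section*{Supplementary Note 1: Location of the fitted variance}

We prove Theorem~\ref{thm:rare}. Put $Q=\tilde p_{\gamma'_N}$, note that $g_N\to g$, and pass to a subsequence along which $\omega_Q\to\omega$.

\paragraph*{Lower bound.} Fix $b\ne0$ in the interior of $I$. Under a component $\pi_{\bv m}$ of $Q_b$, the variable $s_{\pi_{\bv m}}$ is bounded, with mean $\bar h(\bv m)$ and variance $O(1/N)$. Hence $U(\pi_{\bv m})=\Phi_{g_N}(\bar h(\bv m)-S_N(0))+O(1/N)$. Averaging over the symmetric perturbation $\bv\delta$ changes this by $O(\tau^2)$. By optimality and concavity,
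\[
U(Q)\ge U(Q_b)\ge\int\Phi_{g_N}\bigl(S_N-S_N(0)\bigr)\,d\nu-C\lambda/N=\sigma^2[R_g(b)+o(1)].
\]
For the last step, subtract $S_N'(0)\xi$ from the integrand. The integral is unchanged, and the atom at $a$ then contributes $O(\sigma^4)$. Since $R_g$ is continuous, $\liminf U(Q)/\sigma^2\ge\max_IR_g$.

\paragraph*{Upper bound.} Bound each concave summand of $U(Q)$ by its tangent at $\varrho(\bv x)$. This gives
\[
U(Q)\le\E_Q\Phi_{g_N}\bigl(s_\varrho-S_N(0)\bigr)+\frac1N\sum_{\bv x}e^{g_N(s_\varrho-S_N(0))}(\varrho-Q).
\]
The last term is $O(1/N)$ because $s_\varrho$ is bounded. Put $\tilde D_N=\tilde S_N-S_N(0)$. Taylor's formula and Eqs.~\eqref{eq:W} and~\eqref{eq:code} yield
\[
U(Q)\le\E_Q\Phi_{g_N}(\tilde D_N(z))+\E_Q\bigl[e^{g_N\tilde D_N(z)}r(\bar z)\bigr]+C\lambda_1/N .
\]
We have $\E_Qr(0)=0$ and $|e^{g_N\tilde D_N(z)}r(\bar z)-r(0)|\le C|z|W$. The middle term is therefore $O(\sigma\sqrt{\lambda/N})=o(\sigma^2)$.

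The functions $[\Phi_{g_N}(\tilde D_N(\xi))-S_N'(0)\xi]/\xi^2$ converge uniformly on bounded sets to a continuous function $R_g^\epsilon$. Since $\E_Qz=0$, it follows that $\limsup U(Q)/\sigma^2\le\int R^\epsilon_g\,d\omega$. The function $R^\epsilon_g$ equals $R_g$ on $I_\epsilon$. It converges to $R_g$ uniformly on $I$ as $\epsilon\to0$, because $|S'|=O(\ln(1/\epsilon))$ on $I_\epsilon$.

The two bounds give $\int R_g\,d\omega\ge\max_IR_g$. As $\omega$ is a probability measure on $I$, it is supported on $\B_g$. \qed

\section*{Supplementary Note 2: Uniqueness and sign of the critical curvature}

\paragraph*{Three entropy bounds.} For any rate, put $\theta=L/2$. Then
\begin{equation}\label{eq:elem}
\chi L^2=\frac{\theta^2}{\cosh^2\theta}<\frac49,\qquad \frac{\chi L}{t}=\frac{\theta}{\sinh2\theta}\le\frac12 .
\end{equation}
The first inequality holds because the minimum of $\cosh\theta-\frac32\theta$ is $\frac12\sqrt{13}-\frac32\,\mathrm{arsinh}\frac32>0.01$. Applying it at the rates $\eta+\xi\phi$, Cauchy--Schwarz gives
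\begin{equation}\label{eq:49}
S'(\xi)^2<-\tfrac49S''(\xi)\qquad(\xi_-<\xi<\xi_+).
\end{equation}
Next, concavity gives $h(\eta+d)-h(\eta)\ge-d\,h(\eta)/(1-\eta)$ for $0\le d\le1-\eta$. For $\eta\le\frac14$ we have $h(\eta)\le0.7(1-\eta)L$. Indeed, the left side increases, the right side decreases, and at $\frac14$ they equal $0.562\ldots$ and $0.576\ldots$. Hence
\begin{equation}\label{eq:07}
D(b)\ge-0.7\,S_1b\qquad(0\le b\le\xi_+).
\end{equation}

\paragraph*{Response to curvature.} Define
\[
\Gamma_g(b)=\partial_gR_g(b)=\frac1{b^2}\int_0^{D(b)}se^{gs}\,ds,\qquad \Gamma_g(0)=\tfrac12S_1^2,
\]
and let $b^\dagger=\max\{b\in I:D(b)\ge0\}$, which is positive.

\begin{lemma}\label{lem:mono}
Assume (A1) and $-1\le g\le3$. Then $\Gamma_g'(b)<0$ for $\xi_-<b<b^\dagger$, and $\Gamma_g(b)<\Gamma_g(0)$ for $b^\dagger\le b\le\xi_+$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:49}, $Y=\Phi_{9/4}\circ D$ has $Y''<0$. Hence $Y(b)/b=\int_0^1Y'(sb)\,ds$ has a negative derivative. Write
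\[
\Gamma_g(b)=\frac12\Bigl(\frac{Y(b)}b\Bigr)^2\,\Xi(D(b)),\qquad
\Xi(d)=\frac{2\int_0^dse^{gs}\,ds}{\Phi_{9/4}(d)^2}.
\]
The derivatives of the numerator and denominator of $\Xi$ have ratio
\[
e^{(g-27/8)d}\,\frac{9d/8}{\sinh(9d/8)} .
\]
The function $\coth s-1/s$ is odd and lies in $[0,s/3]$ for $s\ge0$. For $d\ge-\ln2$, the logarithmic derivative of the ratio is therefore at most $-\frac38+\frac{27}{64}\ln2<0$. Since $\Xi(d)$ averages this ratio between $0$ and $d$ against a fixed positive weight, $\Xi$ decreases on $[-\ln2,\infty)$. This interval contains the range of $D$.

Where $S'(b)\ge0$, we have $Y(b)/b>0$, and the factorization gives $\Gamma_g'<0$. Where $S'(b)<0$ and $D(b)>0$, the same conclusion follows directly from the definition of $\Gamma_g$. For $b\ge b^\dagger$ we have $D\le0$, and Eq.~\eqref{eq:07} gives $\Gamma_g(b)\le D^2e^{|D|}/(2b^2)\le0.49\,S_1^2$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:cross}.} Continuity follows from the joint continuity of $R_g(b)$. By Lemma~\ref{lem:mono}, $R_g(b)-R_g(0)$ strictly decreases in $g$ for $b>0$ and strictly increases for $b<0$. Thus $M_+$ is nonincreasing and $M_-$ is nondecreasing, each strictly so where it is positive. If $M_+-M_-$ were constant on an interval, both would vanish there. This would force $R_g'(0)=F_g'''(0)/6=0$ throughout the interval. But
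\begin{equation}\label{eq:F3}
F_g'''=e^{gD}\bigl(S'''+3gS'S''+g^2S'^3\bigr),
\end{equation}
which vanishes at $\xi=0$ for at most two values of $g$.

For positivity, take $\xi_-<\xi\le0$ and evaluate $\chi,t,L$ at the rates $\eta+\xi\phi\le\frac14$. Then $\chi/t^2\le\frac34$, and Eq.~\eqref{eq:elem} gives $\chi^2L^3/t\le\frac29$. With $X=\phi\,(t/\chi^2)^{1/3}$,
\[
-S'S''\le(\tfrac29\cdot\tfrac34)^{1/3}\langle X\rangle\langle X^2\rangle\le6^{-1/3}\langle X^3\rangle=6^{-1/3}S''' .
\]
Since $6^{1/3}>9/5$ and $S'>0$, we have $F_g'''>0$ on $(\xi_-,0]$ for $g\le3/5$. Equation~\eqref{eq:R} then gives $M_-=0$ and $R_g'(0)>0$, so $M_+>0$. \qed

\section*{Supplementary Note 3: The energy of the flat fit}

We use brackets for divided differences, so that $R_0(b)=S[0,0,b]$. Since $h''''\le-32$, the function $R_0$ is strictly concave. Also $R_0'(0)=S_3/6>0$, so $R_0$ has a unique maximizer $b_0>0$. Put $A=-R_0(b_0)$, which is positive because $S''<0$. If $\mu$ has finite support, then $S'$ and $R_0'$ tend to $-\infty$ at $\xi_+$, so $b_0$ is interior, as claimed after (A4).

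\begin{lemma}\label{lem:flat}
Under (A1), (A2) and (A4), uniformly in $Q\in\CN$,
\[
\mathrm{Var}_Q(u_0)=N^2\sigma^2\Bigl[\int(S_1-A\xi)^2\,d\omega_Q(\xi)+o(1)\Bigr].
\]
\end{lemma}

We first sharpen the entropy bound at zero curvature with a quadratic majorant, the classical tool for moment problems~\cite{karlin}. We then convert that bound into control of the fitted couplings.

\paragraph*{A quadratic majorant.} The function $S[0,0,b,b]=R_0'(b)$ changes sign at $b_0$. We can therefore choose $b=b_N\to b_0$ with $S_N[a,a,b,b]=0$, where $a=-\sigma^2/b$. The Hermite interpolant $q$ of $S_N$ at $a,a,b,b$ is then quadratic, with bounded coefficients. With $\Omega(\xi)=(\xi-a)(\xi-b)$,
\[
q(\xi)-S_N(\xi)=-S_N[a,a,b,b,\xi]\,\Omega(\xi)^2\ge c\,\Omega(\xi)^2\qquad(\xi\in I).
\]
For $z\in(1+\epsilon)I\setminus I_\epsilon$, the difference $q(z)-\tilde S_N(z)$ is within $O(\epsilon\ln(1/\epsilon))$ of its value at $\bar z$. There $|\Omega|$ stays bounded away from zero as $\epsilon\to0$. We fix $\epsilon$ so small that $b_0$ is interior to $I_\epsilon$ and, with a smaller $c$, $q-\tilde S_N\ge c\,\Omega^2$ on $(1+\epsilon)I$.

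\paragraph*{The entropy bound.} Let $r_1$ be the affine function that agrees with $r$ at $a$ and $b$. Then $|r(\bar z)-r_1(z)|\le CW|\Omega(z)|$. On $I_\epsilon$ this is the usual interpolation bound, and outside $I_\epsilon$ it holds because $|\Omega|\ge c$. Since $CW|\Omega|-c\,\Omega^2\le C'W^2$, Eq.~\eqref{eq:code} gives
\[
s_\varrho\le q(z)+r_1(z)+CW^2+|\mathcal E|+C\,\mathbf 1\{z\notin(1+\epsilon)I\}.
\]
By Eq.~\eqref{eq:second}, $\E_Qq(z)=\int S_N\,d\nu+O(\lambda/N)$ and $\E_Qr_1(z)=O(\lambda/N)$. Gibbs' inequality and Eqs.~\eqref{eq:outside}--\eqref{eq:code} now yield
\[
\E_{p_0}s_{p_0}\le\E_{p_0}s_\varrho\le\int S_N\,d\nu+C\lambda_1/N .
\]
Because $Q_b$ has full support, $p_0$ is positive and $s_{p_0}$ is a quadratic polynomial. It therefore has the same mean under $p_0$ and $Q_b$. Averaging the Kullback--Leibler divergence over the components of $Q_b$, we find
\begin{equation}\label{eq:KL}
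\E\,\mathrm{KL}(\pi_{\bv m}\|p_0)=N\,\E_{p_0}s_{p_0}-N\,\E\,\bar h(\bv m)\le C\lambda_1 .
\end{equation}
Hence some component $\bv m^*=\bv m(a)+\bv\delta$ has divergence at most $C\lambda_1$. The component $\bv m(b)$ has divergence at most $C\lambda_1/\sigma^2=o(N)$.

\paragraph*{The couplings.} Let $f=\ln(\pi_{\bv m^*}/p_0)$. Under $\pi_{\bv m^*}$, its negative part has mean at most $1$, so $\|f\|_1\le C\lambda_1$. We use a standard consequence of hypercontractivity~\cite{odonnell}: a polynomial of degree at most two in independent Bernoulli variables with means in $[c,1-c]$ satisfies $\|f\|_2\le C\|f\|_1$, where $C$ depends only on $c$.

Write $f=f_0+\bv f_1\cdot\bar{\bv x}+\bar{\bv x}^{\!\top}\mathsf J\bar{\bv x}$, where $\bar{\bv x}=\bv x-\bv m^*$ and $\mathsf J$ is symmetric with zero diagonal. Orthogonality of the centered monomials gives
\[
|f_0|+|\bv f_1|+\|\mathsf J\|_{\mathrm F}\le C\lambda_1 ,
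\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. In particular, the affine part of $f$ is $O(\lambda_1\sqrt N)$ at every $\bv x$.

Now $\bar{\bv x}=(z-a)\bv\phi+\bv w'$, with $\bv w'=\bv w-\bv\delta$ and $|\bv\delta|^2\le C\lambda$. The bound $\E(\bv d\cdot\bv w')^2\le C\lambda|\bv d|^2$ holds under every $Q\in\CN$. It also holds under $\pi_{\bv m(b)}$, since $\bv w=\mathsf P(\bv x-\bv m(b))$. Moreover,
\[
\bigl|\bar{\bv x}^{\!\top}\mathsf J\bar{\bv x}-(z-a)^2\bv\phi^{\!\top}\mathsf J\bv\phi\bigr|
=\bigl|(\bar{\bv x}+(z-a)\bv\phi)^{\!\top}\mathsf J\bv w'\bigr|\le C\sqrt N\,|\mathsf J\bv w'| ,
\]
and under each of these distributions the right side has $L^2$ norm at most $C\lambda_1\sqrt{N\lambda}$. Combining $s_{p_0}=s_{\pi_{\bv m^*}}+f/N$ with Eq.~\eqref{eq:sprod}, we obtain
\begin{equation}\label{eq:quad}
s_{p_0}=c_0+c_1(z-a)+c_2(z-a)^2+\mathcal R,\qquad \|\mathcal R\|_2\le C\lambda_1\sqrt{\lambda/N}=o(\sigma).
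\end{equation}
The last equality uses $\lambda^3=o(\Lambda)$. The coefficients do not depend on $Q$, and $c_0\to S(0)$ and $c_1\to S_1$.

To identify $c_2$, average Eq.~\eqref{eq:quad} under $\pi_{\bv m(b)}$. There $z\to b_0$ in probability, and the left side tends to $S(b_0)$ because the divergence is $o(N)$. Thus $c_2\to R_0(b_0)=-A$.

Since $a=O(\sigma^2)$, the function $s_{p_0}$ differs from a constant plus $S_1z-Az^2$ by $o(\sigma)$ in $L^2(Q)$. The mean of $S_1z-Az^2$ is $O(\sigma^2)$, and $u_0=-Ns_{p_0}+\mathrm{const}$. This proves Lemma~\ref{lem:flat}. \qed

\section*{Supplementary Note 4: Convergence of the estimators}

We prove Theorem~\ref{thm:main}. Take any sequence $\gamma'_N\to-g$ in $[-3,1]$, and a subsequence along which the measures in Theorem~\ref{thm:rare} converge to $\omega$. By (A3), $\int\xi^2d\omega_P\to0$. Therefore
\begin{equation}\label{eq:limk}
\frac{\Delta\kappa_3(\gamma'_N)}{N^3\sigma^2}\longrightarrow-\langle\phi\rangle^3\int\xi\,d\omega .
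\end{equation}
The mean of $u_0$ is constant on $\CN$. Under (A4), Lemma~\ref{lem:flat} thus gives
\begin{equation}\label{eq:limT}
\frac{\Delta T(\gamma'_N)}{N^2\sigma^2}\longrightarrow\int\Psi\,d\omega,\qquad \Psi(\xi)=A\xi(2S_1-A\xi).
\end{equation}
On $I$, $\Psi(\xi)$ has the sign of $\xi$. This is clear for $\xi<0$. For $\xi>0$, the definition of $A$ and Eq.~\eqref{eq:07} give $S_1-A\xi\ge D(\xi)/\xi\ge-0.7S_1$.

If $M_+(g)>M_-(g)$, then $\B_g\subset(0,\xi_+]$ and both integrals are positive. If $M_+(g)<M_-(g)$, then $\B_g\subset[\xi_-,0)$ and both are negative.

In case (a), each residual is continuous in $\gamma'$ and, for large $N$, has opposite signs at $-3$ and $0$. It therefore has a zero, and in particular $\Delta T(\gmm)=0$. By Eqs.~\eqref{eq:limk} and~\eqref{eq:limT} and Theorem~\ref{thm:cross}, zeros can accumulate only at $-g_c$.

In case (b), $M_+>M_-$ on $[-1,3)$. If one of the uniform bounds failed, some sequence in $[-3+\delta,1]$ would have a nonpositive limiting integral, which is impossible. Finally, $M_+(0)>M_-(0)$ in both cases, so $\Delta\kappa_3(0)<0$ for large $N$. \qed

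\section*{Supplementary Note 5: Explicit curvatures and examples}

\paragraph*{Identical neurons.} Fix any $g>0$ and take $\phi=1$. We regard $F_g$ as a function of the rate $m=\eta+\xi$, so that $F_g(m)=F_g(1-m)$. In this paragraph $\chi,t,L$ are evaluated at $m<\frac12$, and $y=g\chi L^2$. The bracket in Eq.~\eqref{eq:F3} is
\begin{equation}\label{eq:G}
G_g(m)=\frac{tL-3y+y^2}{\chi^2L},
\end{equation}
and differentiation gives
\[
\chi^3L^2G_g'(m)=-\tfrac12(1+3t^2)L^2+3y(1+tL)-3y^2 .
\]
At a zero of $G_g$ we have $tL=y(3-y)$. Since $L^2\ge2tL$, the right side is then at most
\[
-tL-\tfrac32(tL)^2+3y(1+tL)-3y^2=-\tfrac12y^2\bigl[3(y-2)^2+1\bigr]<0 .
\]
Thus $G_g$, which is positive near $0$, has at most one zero in $(0,\frac12)$ and crosses it downward. For any $\eta<\frac12$, Eq.~\eqref{eq:R} gives two consequences.
\begin{enumerate}
\item[(i)] If $G_g(\eta)\ge0$, then $F_g''$ strictly increases on $(0,\eta]$. Hence $R_g(b)<R_g(0)$ for $b<0$.
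\item[(ii)] If $G_g(\eta)=0$, then $\eta$ maximizes $F_g''$ on $(0,\frac12]$, and by symmetry on $(0,1)$. Hence $R_g(b)<R_g(0)$ for all $b\ne0$.
\end{enumerate}

\paragraph*{Proof of Theorem~\ref{thm:closed}.} We bound $D$ by the entropy of a rescaled population of identical neurons. The function $tL$ decreases from $\infty$ to $0$ on $(0,\frac12)$, so we may define $\hat\eta\in(0,\frac12)$, $\hat\phi$ and $\vartheta$ by
\[
\hat t\hat L=\frac{S_1S_3}{S_2^2},\qquad \hat\phi=\frac{\hat\chi S_3}{\hat tS_2},\qquad \vartheta=\frac{\hat\chi S_2}{\hat\phi^2}.
\]
Here $\hat\chi,\hat t,\hat L$ are evaluated at $\hat\eta$. The function $\hat D(\xi)=\vartheta[h(\hat\eta+\hat\phi\xi)-h(\hat\eta)]$ agrees with $D$ through third order at $0$.

Put $Z=\langle\phi^4/\chi^2\rangle$. We have $\chi(\eta+\xi\phi)/\chi(\eta)=1+\xi\phi t/\chi-\xi^2\phi^2/\chi$. Jensen's inequality with weights $\phi^2/\chi$ gives, in the interior of $I$,
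\[
-S''(\xi)\ge\frac{S_2}{1+\xi S_3/S_2-\xi^2Z/S_2},
\]
where the denominator is positive. The function $-\hat D''$ has the same form, with $Z/S_2$ replaced by $(S_3/S_2)^2\hat\chi/\hat t^2$. Suppose that
\begin{equation}\label{eq:crit}
\hat\chi/\hat t^2\le S_2Z/S_3^2 .
\end{equation}
Then the denominator for $\hat D$ is at least as large, so $\hat D$ is defined on all of $I$ and $D\le\hat D$ there.

To verify Eq.~\eqref{eq:crit}, put $\alpha=\phi/\eta$ and $o=\eta/(1-\eta)$. Independence gives
\[
S_1=\langle\alpha\rangle\Bigl\langle\frac{o\ln(1/o)}{1+o}\Bigr\rangle,\quad
S_2=\langle\alpha^2\rangle\langle o\rangle,\quad
S_3=\langle\alpha^3\rangle\langle o(1-o)\rangle,\quad
Z=\langle\alpha^4\rangle\langle o^2\rangle .
\]
Let $\bar\eta$ be the rate whose odds are $\bar o=\langle o^2\rangle/\langle o\rangle$. The function $\ln(1/o)/(1+o)$ is convex on $(0,1)$, being a product of positive decreasing convex functions. Jensen's inequality with weights $o$, together with Cauchy--Schwarz for the moments of $\alpha$, yields
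\[
\hat t\hat L\ge\frac{1-\bar o}{1+\bar o}\ln\frac1{\bar o}=\bar t\bar L,\qquad
\frac{S_2Z}{S_3^2}\ge\frac{\bar o}{(1-\bar o)^2}=\frac{\bar\chi}{\bar t^2}.
\]
The first inequality implies $\hat\eta\le\bar\eta$. Since $\chi/t^2$ increases with the rate, the second then implies Eq.~\eqref{eq:crit}.

We conclude that
\[
F_g(\xi)\le\vartheta\,\Phi_{g\vartheta}\bigl(h(\hat\eta+\hat\phi\xi)-h(\hat\eta)\bigr)\qquad(\xi\in I),
\]
and that the two sides agree through third order at $0$. Their common third derivative there is $S_3-3gS_1S_2+g^2S_1^3$. If this quadratic is negative at $g=3$, its smaller root lies in $(0,3)$ and is given by Eq.~\eqref{eq:closed}. At that root, (ii) gives $M_+=M_-=0$. If it is nonnegative at $g=3$, then (i) gives $M_-(3)=0$, and Theorem~\ref{thm:cross} excludes a zero of $M_+-M_-$ below $3$. \qed

\paragraph*{Proof of Corollary~\ref{cor:hom}.} Assumptions (A1), (A2) and (A4) hold. The number $\eta_*$ is the zero of $G_3$, and $\eta_*<0.072$ by evaluation of Eq.~\eqref{eq:G}. The first case follows from Theorems~\ref{thm:main} and~\ref{thm:closed}.

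Let $0.0025\le\eta\le\eta_*$ and $g\in[-1,3]$. Here $b^\dagger=t$. We first show that $\B_g\subset[0,t]$. The numerator of Eq.~\eqref{eq:G} decreases in $y$ for $y\le\frac43$, so $G_g\ge G_3>0$ on $(0,\eta)$. Hence $\B_g$ contains no negative point. The parabola
\[
\Pi(m)=L(m-\eta)+(\max R_g)(m-\eta)^2
\]
lies above $F_g$ and touches it exactly at $\eta$ and on $\eta+\B_g$. The difference $\Pi(m)-\Pi(1-m)$ is a multiple of $m-\frac12$. It is nonnegative at $m=1-\eta$, since $\Pi(1-\eta)\ge F_g(1-\eta)=0=\Pi(\eta)$. A contact at $m>1-\eta$ would therefore force a contact at $1-m<\eta$, which we have excluded.

Next we show that $\bar b=\max\B_3$ is less than $t$. The inequality $R_3(t/2)>R_3(t)$ reads $4\Phi_3(\ln2-h(\eta))>tL$, and both sides decrease in $\eta$. On $[0.025,0.072]$ the left side exceeds $3.57$ and the right side is below $3.49$. On $[0.0025,0.025]$ the corresponding bounds are $6.17$ and $5.96$.

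For $g<3$, Lemma~\ref{lem:mono} shows that $R_g-R_3$ has a positive derivative on $[0,t)$. Thus $R_g(b)<R_g(\bar b)$ for $0\le b<\bar b$, and $R_g'(\bar b)>0$. It follows that $\B_g\subset(\bar b,t]$.

Finally, $R_0'(t)=0$, so $A=L/t$ and $\Psi$ is nonnegative and strictly increasing on $[0,t]$. By Eq.~\eqref{eq:limT}, every limit point of $|\Delta T(-3)|/(N^2\sigma^2)$ is at most $\Psi(\bar b)$. Along a sequence $\gamma'_N$ with limit greater than $-3$, every such limit point is strictly larger. Hence $\gmm\to-3$. \qed

\paragraph*{The mean-field critical point.} For identical neurons with $\eta>\eta_*$, take $g=g_c$ and $\gamma'=-g$. By (ii), $\Pi$ is the second-order Taylor polynomial of $F_g$ at $\eta$. Choose $H$ and $J$ so that
\[
1+\gamma'(Hm+\tfrac12Jm^2)=\frac{1+g\Pi(m)}{1+g\Pi(0)}>0 .
\]
The mean-field free-energy density~\cite{morales} is then
\[
h(m)+\frac1{\gamma'}\ln\bigl[1+\gamma'(Hm+\tfrac12Jm^2)\bigr]=\mathrm{const}+\frac1g\ln\frac{1+gF_g(m)}{1+g\Pi(m)} .
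\]
It has a unique global maximum at $\eta$. Its second and third derivatives vanish there, and its fourth is negative because $G_g'(\eta)<0$.

\paragraph*{The two examples.} For identical neurons, the silent-reference triplet coefficient is the third forward difference, at $k=0$, of the log probability of a pattern with $k$ spikes.

For a beta-distributed rate with parameters $a_1<a_2$, this log probability is $\ln\Gamma(a_1+k)+\ln\Gamma(a_2+N-k)+\mathrm{const}$, with $\Gamma$ the gamma function. Its third derivative is negative on $[0,3]$ for $N\ge6$, because $(\ln\Gamma)'''$ is increasing.

For the two-valued rate, it is an affine function of $k$ plus $\ln(1+c_Ne^{kd_N})$. Here $d_N$ is positive and tends to zero, and $c_N=[(0.9-\sigma)/(0.9+\sigma)]^N\to0$. The third derivative of $\ln(1+e^s)$ is positive for $s<0$, so the triplet coefficient is positive for large $N$.

In both examples $\E z^4=O(\sigma^4+N^{-2})=o(\sigma^2)$, so (A3) holds.

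\end{document}
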